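\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Exploration Parameter of GP-UCB\\ Is Proportional to the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the Bayesian regret of the Gaussian process upper confidence bound (GP-UCB) jointly in the horizon $T$, the dimension $d$ and the exploration parameter $\beta$. Consider a squared exponential or Mat\'ern ($\nu>2$) prior on a ball, with a lengthscale that is a sufficiently large constant multiple of the radius. With an initial design of $O(d)$ points, the regret has order exactly $\min\{T\sqrt d,\ d\sqrt{dT/\beta}\}$ for all $1\le\beta\le d$ and $T\le e^{cd}$. No policy improves on the order attained at $\beta=d$. Thus GP-UCB achieves the optimal rate $d\sqrt T$, although the maximum information gain is linear in $T$ on every polynomial horizon. We also prove that, at every lengthscale, the classical choice $\beta_t\asymp d\log t$ has linear regret at polynomial horizons of arbitrarily high degree.
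\end{abstract}

\section{Introduction}
Many design problems have numerous inputs and allow only a few experiments per input. A useful guarantee for such a problem must describe what happens when the budget is comparable to the dimension, or to a small power of it.

\emph{Bayesian optimisation} places a Gaussian process prior on the objective and uses the posterior to choose each experiment. Its most studied rule, GP-UCB \cite{srinivas}, adds $\sqrt{\beta_t}$ posterior standard deviations to the posterior mean and maximises the sum. The original analysis prescribes $\beta_t\asymp d\log t$. Berk et al.\ \cite{berk} argued that this explores too much. They drew much smaller values from a gamma distribution and reported better performance at budgets of $40d$ evaluations. The question behind their work is which $\beta_t$ is right.

Existing bounds do not settle this. Those based on the maximum information gain are no better in order than the trivial bound when $T$ is polynomial in $d$. The more recent bounds of order nearly $\sqrt T$ treat $d$ as a constant.

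We answer the question by proving matching upper and lower bounds. Let the domain be the unit ball, the noise variance $\sigma^2$, and the lengthscale $\ell\ge\ell_0$, where $\ell_0$ does not depend on $d$. Theorem~\ref{thm:main} shows that the Bayesian regret of GP-UCB satisfies
\begin{equation}\label{eq:main}
BR_T\asymp\min\Big\{\frac{T\sqrt d}{\ell},\ \sigma d\sqrt T\,\sqrt{\frac d\beta}\Big\},\qquad 1\le\beta\le d,\quad T\le e^{c_0d}.
\end{equation}
There are no hidden logarithms. The proof never requires the confidence bound to cover the objective. It shows that the variance at the selected point controls the uncertainty about the gradient, and that the maximiser of the posterior mean can move only a limited number of times at each scale.

The paper establishes the following.
\begin{itemize}
\item The exact order \eqref{eq:main}. To our knowledge, this is the first bound of the form $\mathrm{poly}(d)\sqrt T$ for GP-UCB with these kernels without additive or low-dimensional structure.
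\item A matching lower bound for all policies, so that $\beta=d$ is optimal up to a constant factor.
\item Failure on both sides of this scale. In the same setting, the schedule of \cite{berk} has linear regret for order $d^2/\log d$ steps. At every lengthscale, a constant ratio $\beta/d$ can reach any relative accuracy with polynomially many evaluations, whereas a diverging ratio keeps the average regret at a fixed fraction of the optimum.
\end{itemize}

\section{Background}
We first fix the model and then review the known guarantees.

\subsection{Bayesian Optimisation}
Let $\X=\{x\in\mathbb R^d:|x|\le1\}$, so that lengthscales are measured in units of the radius. At step $t$ a policy chooses $x_t\in\X$ and observes $y_t=f(x_t)+\epsilon_t$, with independent $N(0,\sigma^2)$ noise and $\sigma>0$. Let $\F_t$ contain the first $t$ observations and all internal randomness used to choose $x_1,\dots,x_{t+1}$. With $x^*$ a maximiser of $f$ and $f^*=f(x^*)$, the \emph{Bayesian regret} \cite{russo} is
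\[
BR_T=\sum_{t=1}^T\E[f^*-f(x_t)].
\]
Ties are broken by any measurable rule.

\subsection{Gaussian Process}
The objective is a centred Gaussian process with known kernel
\begin{equation}\label{eq:kernel}
k(x,x')=\int_0^\infty\exp\Big(-\frac{\lambda|x-x'|^2}{2\ell^2}\Big)\rho(d\lambda).
\end{equation}
Here $\rho$ is a fixed probability measure on $(0,\infty)$ with mean $\rho_1$ and a finite moment of order $2+\varepsilon_0$, for some $\varepsilon_0\in(0,1]$. A point mass gives the squared exponential kernel. Inverse gamma laws give the Mat\'ern kernels with $\nu>2$, and gamma laws give the rational quadratic kernels.

Write $\mu_t$ and $\sigma_t$ for the posterior mean and standard deviation given $\F_t$. Let $m_t$ be a maximiser of $\mu_t$, and put $s_t=\sigma_{t-1}(x_t)$. Posterior covariances depend only on the query points.

\subsection{Acquisition Functions}
\subsubsection{GP-UCB}
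GP-UCB selects
\begin{equation}\label{eq:ucb}
x_t\in\arg\max_{x\in\X}\ \mu_{t-1}(x)+\sqrt{\beta_t}\,\sigma_{t-1}(x),
\end{equation}
where $\beta_t\ge0$ is $\F_{t-1}$-measurable. Srinivas et al.\ \cite{srinivas} bound its regret by $O(\sqrt{T\beta_T\gamma_T})$, where $\gamma_T$ is the maximum information gain. RGP-UCB \cite{berk} uses a random $\beta_t$ whose mean is $O(\log t)$ for a fixed scale parameter. Takeno et al.\ \cite{takeno23} corrected and sharpened its analysis. On continuous domains their parameter again has order $d\log t$.

For fixed $d$, bounds of order nearly $\sqrt T$ follow from the concentration of queries near the maximiser. This idea is due to Scarlett \cite{scarlett}, and was developed for GP-UCB and Thompson sampling in \cite{iwazaki,takeno26}. The closest work is that of Zheng \cite{zheng}, who also asks how large $\beta_t$ must be. For the squared exponential kernel, that paper obtains $BR_T=O(\sqrt T\log\log T)$ with a randomised parameter and with constants depending on $d$.

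\subsubsection{Dependence on the Dimension}
Guarantees that are polynomial in $d$ usually assume structure such as additivity \cite{kandasamy}, or concern stationary points of a local method \cite{wu}. W\"uthrich et al.\ \cite{wuthrich} bound the fraction of the optimum attained on very large domains. Lengthscales proportional to the size of the domain, as studied here, are the scaling advocated on empirical grounds by Hvarfner et al.\ \cite{hvarfner}.

The rate $d\sqrt T$ is familiar from linear bandits on a ball \cite{rusmevichientong} and from smooth strongly convex bandit optimisation \cite{shamir}. Our lower bound for all policies adapts the argument of \cite{rusmevichientong}. Curvature of the action set has also been used in place of optimism for randomised linear bandit algorithms \cite{abeille}. For $\ell\ge\ell_0$ our sample paths typically have a single local maximum. The difficulty is that GP-UCB is not told this: it searches globally, using a posterior that is uncertain in infinitely many directions.

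\section{Proposed Method}
This section specifies the policy and proves \eqref{eq:main}.

\subsection{Dimension-Scaled GP-UCB}
Algorithm~\ref{alg} runs the usual rule after an initial design. We recommend $\beta=d$, and analyse all $\beta\in[1,d]$.

\begin{algorithm}[h]
\caption{GP-UCB with trade-off parameter $\beta$}\label{alg}
\begin{algorithmic}[1]
\STATE Evaluate each of $\pm e_1,\dots,\pm e_d$ exactly $q=\lceil200\sigma^2\ell^2/\rho_1\rceil$ times. Put $n_0=2dq$.
\FOR{$t=n_0+1,n_0+2,\dots$}
\STATE Choose any $\beta_t\in[\beta/2,\beta]$, deterministically or at random.
\STATE Evaluate the point \eqref{eq:ucb} and update the posterior.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The regret of the initial design is included in $BR_T$.

\subsection{Theoretical Analysis}
In all lemmas and proofs we multiply $f$ and the observations by $\ell/\sqrt{\rho_1}$, which does not change the queries. Then $\nabla f(x)\sim N(0,I)$, the prior variance is $k_0=\ell^2/\rho_1$, and the noise has standard deviation $\tau=\sigma\ell/\sqrt{\rho_1}$. Theorems and the corollary are stated in the original units.

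We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $\Pi_x$ for the projection onto $x^\perp$. Put
\[
g=\nabla f(0),\qquad \Lambda=\sup_{x\in\X}\|\nabla^2f(x)\|_{\rm op},\qquad b=\sqrt{\beta/d}.
\]
Posterior standard deviation is a seminorm bounded by the prior one. Since $\|f(x)-f(x')\|\le|x-x'|$, each $\sigma_t$ is $1$-Lipschitz.

The spectral measure of $k$ is the law of $\sqrt\lambda Z/\ell$, with independent $\lambda\sim\rho$ and $Z\sim N(0,I)$. Hence $\|\partial_u\partial_vf(x)\|\le C_\rho/\ell$ for unit vectors $u,v$. For $\ell\ge1$, the inequality $|e^{iz}-1|\le2|z|^{\varepsilon_0}$ also gives
\[
\|\partial_u^2f(x)-\partial_{u'}^2f(x')\|\le(C_\rho/\ell)\big(|x-x'|^{\varepsilon_0}+|u-u'|\big).
\]
So $f$ has a $C^2$ version, and Dudley's entropy bound gives $\E\Lambda\le C_\rho\sqrt d/\ell$. For $\ell<1$ the same argument gives $\E\Lambda\le C_{\rho,\ell}\sqrt d$.

Let $\kappa\le1/10$ be an absolute constant, to be fixed in Lemma~\ref{lem:level}. Choose $\ell_0=\ell_0(\rho)$ so that for $\ell\ge\ell_0$,
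\begin{equation}\label{eq:kappa}
\|\partial_u\partial_vf(x)\|\le\kappa,\qquad \E\Lambda\le\frac{\kappa\sqrt d}2,\qquad
\chi(x):=\frac1{\rho_1}\int\lambda e^{-\lambda|x|^2/2\ell^2}\rho(d\lambda)\ge\frac12\quad\text{on }\X.
\end{equation}
For the rest of this section, $\ell\ge\ell_0$, $1\le\beta\le d$, $d\ge d_0$ and $T\le e^{c_0d}$, with $c_0>0$ small. Constants written $c,C$ in Lemmas~\ref{lem:reg}--\ref{lem:level} are absolute. Later constants, and $d_0$, may depend on $\rho$ and $\min\{\sigma\ell,1\}$.

We begin with the geometry. Call $\phi\in C^2(\X)$ \emph{regular} if $\|\nabla^2\phi\|_{\rm op}\le\kappa\sqrt d$ on $\X$ and $\sqrt d/2\le|\nabla\phi(0)|\le2\sqrt d$. For $x\in\X$ and a unit vector $m$, put
\[
D(x,m)=1-\ip xm=\tfrac12\big(|x-m|^2+1-|x|^2\big).
\]
For unit vectors $m,m'$ this satisfies
\begin{equation}\label{eq:D}
|x-m|^2\le2D(x,m),\qquad D(x,m')\le2D(x,m)+|m-m'|^2 .
\end{equation}

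\begin{lem}\label{lem:reg}
A regular $\phi$ has a unique maximiser $m$, which is the unit vector in the direction of $\nabla\phi(m)$. For $x\in\X$,
\[
\tfrac14\sqrt d\,D(x,m)\le\phi(m)-\phi(x)\le3\sqrt d\,D(x,m).
\]
If $|x|=1$, then $|\Pi_x\nabla\phi(x)|\le3\sqrt d\,|x-m|$. If also $\ip xm\ge0$, then $|\Pi_x\nabla\phi(x)|\ge\sqrt d\,|x-m|/6$.
\end{lem}
\begin{proof}
On $\X$ we have $0.4\sqrt d\le|\nabla\phi|\le2.1\sqrt d$. A maximiser $m$ therefore lies on the boundary and satisfies $\nabla\phi(m)=Rm$, with $R$ in this range. By Taylor's theorem and \eqref{eq:D}, $\phi(m)-\phi(x)$ is within $\kappa\sqrt d\,D(x,m)$ of $R\,D(x,m)$. Similarly, $\Pi_x\nabla\phi(x)$ is within $\kappa\sqrt d\,|x-m|$ of $R\,\Pi_xm$. Finally $|\Pi_xm|\le|x-m|$, and $|\Pi_xm|\ge|x-m|/\sqrt2$ when $\ip xm\ge0$.
\end{proof}

Let $P_t\le1$ be the largest eigenvalue of the posterior covariance of $\Pi_{m_t}\nabla f(m_t)$ given $\F_t$.

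\begin{lem}\label{lem:good}
For any policy that starts with the initial design, there is an event $\Omega$ of probability at least $1-CTe^{-cd}$ on which $f$ is regular and, for $n_0\le t\le T$, the function $\mu_t$ is regular and
\[
\ip{m_t}{x^*}\ge0,\qquad|\Pi_{m_t}\nabla f(m_t)|\le2\sqrt{dP_t},\qquad|f(m_t)-\mu_t(m_t)|\le\sqrt d\,\sigma_t(m_t).
\]
Moreover, $\sigma_t\le3$ on $\X$ for $t\ge n_0$.
\end{lem}
\begin{proof}
Estimate $g_i$ by half the difference of the sample means at $e_i$ and $-e_i$. The error has variance at most $\kappa^2/4+\tau^2/(2q)\le1/200$. Errors for different $i$ are uncorrelated, by reflection symmetry. Hence $g-\nabla\mu_{n_0}(0)$ is Gaussian with covariance at most $I/200$. Let $W$ be its length.

Take $(Y,y)=(\Lambda,\kappa)$ or $(W,1/10)$. In both cases $\E Y\le0.8y\sqrt d$, and Gaussian concentration gives $\E e^{\theta(Y-\E Y)}\le e^{\theta^2y^2/2}$. By Doob's inequality, $Y$ and $\sup_t\E[Y\mid\F_t]$ are at most $y\sqrt d$, except with probability $Ce^{-cd}$. Outside another such event, $0.9\sqrt d\le|g|\le1.1\sqrt d$.

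Jensen's inequality now gives $\|\nabla^2\mu_t\|_{\rm op}\le\kappa\sqrt d$ and $|\nabla\mu_t(0)-g|\le\sqrt d/5$ for $t\ge n_0$. Thus $f$ and $\mu_t$ are regular. All their gradients lie within $0.3\sqrt d$ of $g$, so $\ip{m_t}{x^*}\ge0$ by Lemma~\ref{lem:reg}.

Since $\Pi_{m_t}\nabla\mu_t(m_t)=0$, each of the other two inequalities is a Gaussian tail bound given $\F_t$, and fails with probability at most $2e^{-d/2}$. Take a union bound over $t$. Lastly, $\sigma_t(x)\le|x-e_1|+\tau/\sqrt q\le3$.
\end{proof}

The variable $\sup_\X|\nabla f|\le|g|+\Lambda$ has $L^4$ norm $O(\sqrt d)$. In particular every policy has $BR_T\le CT\sqrt d$. If $c_0$ is small enough, Cauchy--Schwarz shows that events of probability $CTe^{-cd}$ contribute at most $e^{-c'd}/T^2$ to the expectations below. We absorb these contributions into the final constants.

The next lemma takes the place of optimism.

\begin{lem}\label{lem:key}
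For Algorithm~\ref{alg} and $t>n_0$, we always have $\sigma_{t-1}(m_{t-1})\le s_t$. On $\Omega$ we also have
\[
D(x_t,m_{t-1})\le4bs_t,\qquad P_{t-1}\le\frac{20s_t}b,\qquad|m_{t-1}-x^*|^2\le\frac{Cs_t}b,\qquad f^*-f(x_t)\le\frac{C\sqrt d\,s_t}b.
\]
\end{lem}
\begin{proof}
Write $m=m_{t-1}$ and $P=P_{t-1}$. Comparing $x_t$ with $m$ in \eqref{eq:ucb} gives
\begin{equation}\label{eq:compare}
0\le\mu_{t-1}(m)-\mu_{t-1}(x_t)\le\sqrt{\beta_t}\,\big(s_t-\sigma_{t-1}(m)\big).
\end{equation}
With Lemma~\ref{lem:reg}, this proves the first two claims.

Take a unit vector $u\perp m$ for which $\partial_uf(m)$ has posterior variance $P$. For $h\in[0,1]$ let $x_\pm=\sqrt{1-h^2}\,m\pm hu$, so that $D(x_\pm,m)\le h^2$. By \eqref{eq:kappa}, the functional $\frac12(f(x_+)-f(x_-))-h\,\partial_uf(m)$ has standard deviation at most $\kappa h^2$. One of the two points therefore has $\sigma_{t-1}(x_\pm)\ge h\sqrt P-\kappa h^2$. Comparing $x_t$ with that point gives
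\[
\mu_{t-1}(m)+\sqrt{\beta_t}\,s_t\ \ge\ \mu_{t-1}(m)-3\sqrt d\,h^2+\sqrt{\beta_t}\,(h\sqrt P-\kappa h^2).
\]
Since $\beta_t\ge b^2d/2$ and $b\le1$, we get $s_t\ge h\sqrt P-5h^2/b$. The choice $h=b\sqrt P/10$ yields $s_t\ge bP/20$.

Lemmas~\ref{lem:reg} and~\ref{lem:good} give $|m-x^*|\le12\sqrt P$. The last claim then follows from Lemma~\ref{lem:reg} and \eqref{eq:D}.
\end{proof}

It remains to bound $\sum_ts_t$ without using $\gamma_T$. Splitting a process into a finite-dimensional part and a remainder is a known way to bound information gain \cite{vakili}. In the following version we first subtract a prediction, which removes the logarithm.

\begin{lem}\label{lem:count}
Fix deterministic queries, a set $I$ of times, an integer $n\ge1$, and numbers $s,A>0$ and $\theta\in(0,1)$. Suppose that for $t\in I$ we have $s_t\ge s$ and $f(x_t)=z_t+L_t+r_t$, where all variables are centred and jointly Gaussian with the observations, and
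\begin{itemize}
\item $z_t$ is a linear combination of $y_1,\dots,y_{t-1}$;
\item the $L_t$ span a space of dimension at most $n$, and $\|L_t\|\le As$;
\item $(r_t)$ is independent of the noise, and $\|r_t\|^2\le(1-\theta)s^2$.
\end{itemize}
Then $|I|\le C_{A,\theta}\,n\,(1+\tau^2/s^2)$.
\end{lem}
\begin{proof}
Let $N=|I|$, and assume $N>n$. Put $w=\tau^2+(1-\theta)s^2$ and $Y_t=y_t-z_t=L_t+r_t+\epsilon_t$. The earlier $Y$'s are functions of $y_1,\dots,y_{t-1}$, so the variance of $Y_t$ given them is at least $\tau^2+s^2$. As $s^2/w\le1/(1-\theta)$,
\[
\log\det\big(\mathrm{Cov}(Y)/w\big)\ge N\log(1+\theta s^2/w)\ge c_\theta Ns^2/w .
\]
The vector $(L_t)$ takes values in a fixed $n$-dimensional subspace $E\subset\mathbb R^I$. By Fischer's inequality, the determinant is at most the product of the determinants of the blocks on $E$ and $E^\perp$.

On $E^\perp$, the trace of $\mathrm{Cov}(Y)$ is at most $(N-n)\tau^2+N(1-\theta)s^2\le Nw$. Since $\log x\le x-1$, this block contributes at most $n$ to the logarithm. On $E$, the trace is at most $2n\tau^2+2N(A+1)^2s^2$. Put $\zeta=Ns^2/(nw)$ and apply the arithmetic--geometric mean inequality on $E$. We obtain
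\[
c_\theta\zeta\le1+\log\big(2+2(A+1)^2\zeta\big),
\]
and hence $\zeta\le C_{A,\theta}$.
\end{proof}

We now show that $n=O(d)$ suffices at each scale.

\begin{lem}\label{lem:level}
Fix $s>0$, run Algorithm~\ref{alg}, and let $I=\{n_0<t\le T:s<s_t\le2s\}$. On $\Omega$, outside an event of probability $e^{-d/2}$,
\[
|I|\le Cd\,(1+\tau^2/s^2).
\]
\end{lem}
\begin{proof}
\emph{Anchors.} Let $T_1+1$ be the first element of $I$. Given $T_j$, define the anchor $a_j=m_{T_j}$, and let $T_{j+1}+1$ be the next $t\in I$ with $|m_{t-1}-a_j|^2>bs$. Set $T_j=\infty$ if there is no such time. These are stopping times, because $s_t$ is $\F_{t-1}$-measurable.

Put $\Delta_j=\mu_{T_{j+1}\wedge T}(a_j)-\mu_{T_j}(a_j)$ if $T_j<\infty$, and $\Delta_j=0$ otherwise. Given $\F_{T_j}$, the variable $f(a_j)-\mu_{T_j}(a_j)$ is centred Gaussian, with standard deviation at most $2s$ by Lemma~\ref{lem:key}. Its conditional expectation given $\F_{T_{j+1}\wedge T}$ is $\Delta_j$. By Jensen's inequality, the $\Delta_j$ are sub-Gaussian martingale differences with variance proxy $4s^2$. For any fixed $K$, therefore,
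\[
\sum_{j\le K}\Delta_j\ge-2s\sqrt{Kd}
\]
except with probability $e^{-d/2}$.

Suppose that this inequality and $\Omega$ hold, and that there are at least $K+1$ anchors. Lemma~\ref{lem:reg} gives $\mu_{T_{j+1}}(a_{j+1})-\mu_{T_{j+1}}(a_j)\ge\sqrt d\,bs/8$. Telescoping, and then using Lemmas~\ref{lem:reg}--\ref{lem:key},
\[
\tfrac18K\sqrt d\,bs-2s\sqrt{Kd}\le\mu_{T_{K+1}}(a_{K+1})-\mu_{T_1}(a_1)\le f^*-f(a_1)+4s\sqrt d\le C\sqrt d\,s/b .
\]
This is impossible for $K=\lceil C'/b^2\rceil$ with $C'$ large. As $\beta\ge1$, there are at most $Cd$ anchors.

\emph{Decomposition.} Let $t\in I$, let $j$ be the largest index with $T_j<t$, and put $u_t=x_t-a_j$. Lemma~\ref{lem:key} and \eqref{eq:D} give
\[
|u_t|^2\le2D(x_t,a_j)\le Cbs,\qquad|a_j-a_1|^2\le Cs/b,\qquad P_{T_1}\le Cs/b .
\]
It follows that $|\ip{a_1}{u_t}|\le D(x_t,a_j)+|a_j-a_1||u_t|\le Cs$.

Now freeze the realised queries, times and anchors, and apply them to an independent copy of the process and the noise. All posterior variances are unchanged, and each $\mu_{T_j}$ becomes a fixed linear function of the first $T_j$ observations. In this model set
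\begin{align*}
z_t&=\mu_{T_j}(a_j)+\ip{\nabla\mu_{T_1}(a_1)}{u_t},\\
L_t&=(f-\mu_{T_j})(a_j)+\ip{\nabla(f-\mu_{T_1})(a_1)}{u_t},\\
r_t&=\int_0^1\ip{\nabla f(a_j+hu_t)-\nabla f(a_1)}{u_t}\,dh .
\end{align*}
These sum to $f(x_t)$. The $L_t$ span at most $Cd$ dimensions: one for each anchor and $d$ for the gradient. Moreover,
\[
\|L_t\|\le2s+\sqrt{P_{T_1}}\,|u_t|+|\ip{a_1}{u_t}|\le Cs,\qquad
\|r_t\|\le\kappa|u_t|\big(|u_t|+|a_j-a_1|\big)\le C\kappa s .
\]
The last constant does not depend on $\kappa\le1/10$. Fix $\kappa$ so that $C\kappa\le1/2$, and apply Lemma~\ref{lem:count} with $\theta=1/2$.
\end{proof}

Summing over the scales gives the upper bound.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} satisfies $BR_T\le C\min\{T\sqrt d/\ell,\ \sigma d\sqrt{dT/\beta}\}$.
\end{theorem}
\begin{proof}
The first bound holds for every policy. Since $d\le n_0\le C\tau^2d$, the initial design costs at most $C\sqrt d\min\{T,n_0\}\le C\tau d\sqrt T$. We may thus assume $T>n_0$.

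Let $s_*=\tau\sqrt{d/T}$, and apply Lemma~\ref{lem:level} at each level $s=2^is_*\le3$ with $i\ge0$. There are $O(\log T)$ levels. With probability at least $1-CTe^{-cd}$,
\begin{equation}\label{eq:sum}
\sum_{n_0<t\le T}s_t\le Ts_*+Cd\sum_s\Big(s+\frac{\tau^2}s\Big)\le C\big(\tau\sqrt{dT}+d\big)\le C\tau\sqrt{dT}.
\end{equation}
Lemma~\ref{lem:key} now gives $BR_T\le C\tau d\sqrt T/b$ in normalised units.
\end{proof}

We turn to lower bounds. Since $\mathrm{Cov}(f(x),g)=\chi(x)x$, we can write
\begin{equation}\label{eq:split}
f(x)=\chi(x)\ip gx+f^\circ(x),\qquad f^\circ\text{ independent of }g.
\end{equation}
A policy that stays close to a subspace learns little about $g$ in the other directions.

\begin{lem}\label{lem:lower}
Consider any policy and any random subspace $E$ of dimension at most $d/2$. The subspace may depend on $f$ and on the whole run. With $V=\E\sum_{t\le T}\mathrm{dist}(x_t,E)^2$,
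\[
BR_T\ge\frac{cT\sqrt d}{1+V/(\tau^2d)} .
\]
\end{lem}
\begin{proof}
Let $\bar x=x_t/|x_t|$, or $\bar x=e_1$ if $x_t=0$, and write $\Pi=\Pi_{\bar x}$. When $f$ is regular we have $D(x_t,x^*)\ge D(\bar x,x^*)/2$, so Lemma~\ref{lem:reg} gives
\[
f^*-f(x_t)\ge\frac c{\sqrt d}|\Pi\nabla f(\bar x)|^2=\frac c{\sqrt d}\big|\chi(\bar x)\Pi g+\Pi\nabla f^\circ(\bar x)\big|^2 .
\]
Given $f^\circ$ and $\F_{t-1}$, the vector $g$ is Gaussian with covariance $\Sigma_{t-1}$, where
\[
\Sigma_t^{-1}=I+\tau^{-2}\sum_{i\le t}\chi(x_i)^2x_ix_i^\top .
\]
Hence $\E|\Pi\nabla f(\bar x)|^2\ge\frac14\E\,\mathrm{tr}(\Pi\Sigma_{t-1}\Pi)\ge\frac14\E\,\mathrm{tr}(\Pi\Sigma_T\Pi)$.

Choose $n=\lceil d/4\rceil$ orthonormal vectors $w_j$ orthogonal to both $E$ and $\bar x$. By Cauchy--Schwarz and $\chi\le1$,
\[
\mathrm{tr}(\Pi\Sigma_T\Pi)\ge\sum_j\frac1{w_j^\top\Sigma_T^{-1}w_j}\ge\frac{n^2}{n+\tau^{-2}\sum_{i\le T}\mathrm{dist}(x_i,E)^2}.
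\]
Apply Jensen's inequality and sum over $t$. The event that $f$ is not regular has probability $Ce^{-cd}$, and its contribution can be absorbed because $V\le T\le e^{c_0d}$.
\end{proof}

\begin{theorem}\label{thm:all}
Every policy has $BR_T\ge c\min\{T\sqrt d/\ell,\ \sigma d\sqrt T\}$.
\end{theorem}
\begin{proof}
Take $E=\mathrm{span}(x^*)$. Lemma~\ref{lem:reg} gives $V\le8BR_T/\sqrt d+1$. Lemma~\ref{lem:lower} then gives $BR_T\big(1+BR_T/(\tau^2d^{3/2})\big)\ge cT\sqrt d$, which implies the claim.
\end{proof}

For GP-UCB we can choose a better subspace, spanned by past maximisers of the posterior mean. Put $G_t=\E[f^*-f(m_t)]/\sqrt d$.

\begin{lem}\label{lem:path}
For any policy that starts with the initial design, $G_t$ is nonincreasing and $G_t\le BR_t/(t\sqrt d)$. Let $B\subset[n_0,T]$ be an interval of integers starting at $u$, and let $J\ge1$ be an integer. There is a deterministic set $S\subset B$ with $|S|\le J$ and
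\[
\sum_{t\in B}\E\big[1_\Omega\min_{v\in S}|m_t-m_v|^2\big]\le8|B|G_u/J .
\]
Also $\sum_{t\in B}\E[1_\Omega|m_t-x^*|^2]\le8|B|G_u$.
\end{lem}
\begin{proof}
For $v\le t$, the tower property gives $\sqrt d\,(G_v-G_t)=\E[\mu_t(m_t)-\mu_t(m_v)]$. The integrand is nonnegative, which proves monotonicity. The expected regret at step $v$ is at least $\sqrt d\,G_{v-1}$, so $G_t\le BR_t/(t\sqrt d)$.

For $v\ge n_0$, the same integrand is at least $\sqrt d\,|m_t-m_v|^2/8$ on $\Omega$. Split $B$ into at most $J$ consecutive pieces of length at most $\lceil|B|/J\rceil$, and let $S$ consist of their first times. Each piece has at most $|B|/J$ other times, and the decreases of $G$ over the pieces sum to at most $G_u$. This proves the displayed bound. The last claim is Lemma~\ref{lem:reg} applied to $f$.
\end{proof}

We can now state the main result with all its hypotheses.

\begin{theorem}\label{thm:main}
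For every kernel family \eqref{eq:kernel} there are $\ell_0,c_0>0$ with the following property. Let $\ell\ge\ell_0$, $d\ge d_0$, $1\le T\le e^{c_0d}$ and $1\le\beta\le d$. Then Algorithm~\ref{alg} satisfies
\[
c\min\Big\{\frac{T\sqrt d}\ell,\ \sigma d\sqrt{\frac{dT}\beta}\Big\}\le BR_T\le C\min\Big\{\frac{T\sqrt d}\ell,\ \sigma d\sqrt{\frac{dT}\beta}\Big\}.
\]
For $\beta=d$, its regret is at most $C$ times that of any policy. The constants $c,C,d_0$ depend only on $\rho$ and $\min\{\sigma\ell,1\}$.
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:all}, only the left inequality remains. For $i\ge0$, let $B_i$ be the set of integers $t\ge n_0$ in $[T4^{-i-1},T4^{-i})$. If $B_i$ is nonempty and starts at $u_i$, then Theorem~\ref{thm:upper} and Lemma~\ref{lem:path} give
\[
|B_i|\,G_{u_i}\le C2^{-i}\tau\sqrt{dT}/b .
\]
Put $J_i=\lfloor(2/3)^id/8\rfloor$. When $J_i\ge1$, choose $S_i\subset B_i$ by Lemma~\ref{lem:path}. Let $E$ be spanned by $x^*$ and all $m_v$ with $v\in\bigcup_iS_i$. Its dimension is at most $1+3d/8\le d/2$.

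Use the bound involving $S_i$ when $J_i\ge1$, and the bound involving $x^*$ when $J_i=0$. This gives
\[
\sum_{n_0\le t<T}\E\big[1_\Omega\,\mathrm{dist}(m_t,E)^2\big]\le C\sum_{i\ge0}\frac{(3/2)^i}d\cdot\frac{2^{-i}\tau\sqrt{dT}}b\le\frac{C\tau\sqrt{dT}}{bd}\le Cb\tau\sqrt{dT},
\]
where the last step uses $b^2d\ge1$. By Lemma~\ref{lem:key} and \eqref{eq:sum}, we also have $\E\sum_{t>n_0}|x_t-m_{t-1}|^2\le Cb\tau\sqrt{dT}$. Including the initial design, $V\le C\tau^2d+Cb\tau\sqrt{dT}$. Lemma~\ref{lem:lower} yields $BR_T\ge c\min\{T\sqrt d,\ \tau d\sqrt T/b\}$ in normalised units.
\end{proof}

\section{Results}
We now compare the schedules in common use. All comparisons are proved, and we report no experiments. In Theorems~\ref{thm:small} and~\ref{thm:large} and Lemma~\ref{lem:var}, the lengthscale is arbitrary. There $\rho,\ell,\sigma$ are fixed, constants may depend on them, and $d\to\infty$. Any initial design of $n_0=O(d)$ points is allowed, including the empty one.

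\subsection{Small Trade-off Parameters}
\begin{cor}\label{cor:small}
In the setting of Theorem~\ref{thm:main}, replace line 3 of Algorithm~\ref{alg} by any schedule with $\E\beta_t\le\bar\beta$ for $t\le T$. If $T\le\sigma^2\ell^2d^2/(1+\bar\beta)$, then $BR_T\ge cT\sqrt d/\ell$.
\end{cor}
\begin{proof}
As $\sigma_{t-1}$ is $1$-Lipschitz, \eqref{eq:compare} and Lemma~\ref{lem:reg} give $|x_t-m_{t-1}|^2\le64\beta_t/d$ on $\Omega$. Apply Lemma~\ref{lem:path} to $[n_0,T)$ with $J=\lfloor d/2\rfloor$, and let $E$ be spanned by the selected $m_v$. Since $G_t\le C$, we get $V\le n_0+CT(1+\bar\beta)/d\le C\tau^2d$. Now apply Lemma~\ref{lem:lower}.
\end{proof}

For fixed $\sigma$, $\ell$ and gamma scale parameter, RGP-UCB therefore has linear regret up to $T\asymp d^2/\log d$. At that horizon it is worse than $\beta=d$ by a factor of order $\sqrt{d/\log d}$.

For the squared exponential kernel, small parameters fail at linear budgets whatever the lengthscale. To leading order they never improve on the initial design.

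\begin{theorem}\label{thm:small}
Let $k$ be squared exponential with any lengthscale. Suppose that $T=O(d)$ and $\max_{t\le T}\E\beta_t=o(d)$. Then GP-UCB satisfies
\[
\max_{n_0\le t\le T}\max_\X\mu_t\le\max\{\max_\X\mu_{n_0},0\}+o_{\mathbb P}(\sqrt d).
\]
\end{theorem}
\begin{proof}
Take $\rho=\delta_1$, and let $H$ be the reproducing kernel Hilbert space of the normalised kernel, with kernel sections $k_x$.

\emph{Covering claim.} Given $\delta,A,\eta>0$, there are $N$ and $\varepsilon\in(0,\delta)$, independent of $d$, with the following property. If $\|\phi\|_H\le A$ and $\max\phi\ge\delta$, then $\{\phi\ge\max\phi-\varepsilon\}$ is covered by $N$ balls of radius $\eta$.

Suppose the set contains sufficiently many $\eta$-separated points. By Ramsey's theorem it contains $M$ points $z_i$ whose squared distances are all within $1/M$ of a common value $2u\ge\eta^2$. Their centroid $z\in\X$ satisfies $|z_i-z|^2=u+O(1/M)$. Expanding the square gives
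\[
\Big\|\frac1M\sum_ik_{z_i}-e^{-u/2\ell^2}k_z\Big\|_H^2=O(1/M).
\]
Thus $\max\phi-\varepsilon\le e^{-\eta^2/4\ell^2}\max\phi+O(A/\sqrt M)$. This is false for large $M$ and small $\varepsilon$, which proves the claim.

\emph{Variance at the queries.} The process $\phi_t=\mu_t/\sqrt d$ is an $H$-valued martingale. By the posterior update formula, its increments are conditionally one-dimensional Gaussian, with
\begin{equation}\label{eq:incr}
\E\big[\|\phi_t-\phi_{t-1}\|_H^2\mid\F_{t-1}\big]\le s_t^2/(\tau^2d).
\end{equation}
Call a step $t>n_0$ \emph{high} if $\max\phi_{t-1}\ge2\delta$. Split these times into windows of fixed length $K\ge2$. Call a window starting after time $v$ \emph{good} if $\|\phi_v\|_H\le A$ and, throughout the window, $\sup|\phi_t-\phi_v|\le\varepsilon/4$ and $\sqrt{k_0\beta_t/d}\le\varepsilon/2$. By \eqref{eq:incr} and Markov's inequality, each window is good with probability at least $1-C/A^2-o(1)$.

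In a good window containing a high step, we have $\max\phi_v\ge\delta$, and every query is an $\varepsilon$-maximiser of $\phi_v$. The queries therefore lie in $N$ balls of radius $\eta$. A query with $j\ge1$ predecessors in its ball has $s_t^2\le4\eta^2+\tau^2/j$, as can be seen by averaging their observations. Hence
\[
\E\sum_{t\text{ high}}s_t^2\le Cd\big(A^{-2}+\eta^2+NK^{-1}\log K+o(1)\big).
\]
Take $A$ large and $\eta$ small, and then $K$ large. This shows that the sum is $o(d)$.

By \eqref{eq:incr} and Doob's inequality, the partial sums of the increments at high steps tend to zero in $H$, uniformly and in probability. The largest single increment is $O_{\mathbb P}(\sqrt{\log d/d})$. Any run of high steps begins at time $n_0$, or one increment after a time at which $\max\phi_t<2\delta$. Therefore $\max\phi_t\le\max\{\max\phi_{n_0},2\delta\}+o_{\mathbb P}(1)$ uniformly in $t$. Let $\delta\to0$.
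\end{proof}

\subsection{Large Trade-off Parameters}
In high dimension, kernel regression learns one polynomial degree at a time \cite{ghorbani}. We need a version of this for arbitrary designs. Let $N_r$ be Poisson with random mean $\lambda r/\ell^2$, where $\lambda\sim\rho$, and put $v_p(r)=k_0\,\mathbb P(N_r>p)$. This is strictly increasing in $r$ and tends to zero as $p\to\infty$.

\begin{lem}\label{lem:var}
Fix an integer $p\ge1$, $r\in(0,1]$ and $\delta>0$. Uniformly over designs and unit vectors $e$:
\begin{enumerate}
\item[(a)] if $t=o(d^{p+1})$, then $\max_\X\sigma_t^2\ge v_p(1)-o(1)$;
\item[(b)] at most $O(d^p)$ times $t$ satisfy both $|\Pi_ex_t|^2\le r$ and $s_t^2\ge v_p(r)+\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) On $\{\pm d^{-1/2}\}^d$ the covariance is $k_0\sum_j\mathbb P(N_1=j)\ip x{x'}^j$. The Fourier--Walsh coefficients $\hat f_S$ are therefore independent, and their variances depend only on $|S|$. For $|S|=j$, the variance lies between $k_0\mathbb P(N_1=j)\,j!/d^j$ and $k_0/\binom dj$. The variances with $p<|S|\le d/2$ thus sum to at least $v_p(1)-o(1)$, and each is $O(d^{-p-1})$. By Bessel's inequality, $t$ observations reduce this sum by at most $t$ times its largest term. Finally, the average of $\sigma_t^2$ over the vertices equals the sum of the posterior variances of all the $\hat f_S$.

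(b) Write $x=he+z$ with $z\perp e$, and expand $\exp(\lambda\ip z{z'}/\ell^2)$ in \eqref{eq:kernel}. This represents the process as
\[
f(x)=\sum_{j\ge0}\ip{Z_j(h,|z|)}{(z/|z|)^{\otimes j}},
\]
where the terms with $j\ge1$ vanish at $z=0$. The entries of the tensors $Z_j$ are independent Gaussian fields on $[-1,1]\times[0,1]$. Their covariances are continuous and do not depend on $d$ or $e$. The terms with $j>p$ have total variance $v_p(|z|^2)\le v_p(r)$.

In the terms with $j\le p$, round $(h,|z|)$ to a fixed finite grid, chosen so that the error has variance at most $\delta/2$. Let $L_t$ be their rounded sum at $x_t$. These variables span $O(d^p)$ dimensions and satisfy $\|L_t\|^2\le k_0$. The remainder $r_t=f(x_t)-L_t$ has variance at most $v_p(r)+\delta/2$. Apply Lemma~\ref{lem:count} with $z_t=0$ and $s^2=v_p(r)+\delta$.
\end{proof}

By part (a), sampling at maximum variance gives $\gamma_T\ge c_pT$ for $T\le d^p$. A bound $\sqrt{T\beta_T\gamma_T}$ with $\beta_T\ge d$ is therefore at least of the trivial order $T\sqrt d$ on every polynomial horizon. For the classical schedule, the regret itself has this order.

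\begin{theorem}\label{thm:large}
Fix any kernel \eqref{eq:kernel} with any lengthscale, and run GP-UCB.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there are constants $b$ and $\alpha_0$ such that $\beta_t=b^2d$ gives $BR_T\le\varepsilon T\sqrt d$ for all large $d$ and all $T\ge d^{\alpha_0}$.
\item[(ii)] There is $c>0$ with the following property. Suppose that $\beta_t\ge\omega_dd$ for all $t>d$, where $\omega_d\to\infty$. Then for every non-integer $\alpha>1$ and all large $d$, we have $BR_T\ge cT\sqrt d$ at $T=\lfloor d^\alpha\rfloor$. The constant $c$ does not depend on $\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We use the usual discretisation argument \cite{srinivas,russo}. Take a $\delta$-net with at most $(3/\delta)^d$ points, and let $b^2=2\log(3/\delta)$. Restricting to the net lowers $\E f^*$ by at most $C\delta\sqrt d$. At any fixed point, the expected positive excess of $f$ over its upper confidence bound is at most $\sqrt{k_0}\,e^{-\beta_t/2}$. So for $t>n_0$,
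\[
\E[f^*-f(x_t)]\le C\delta\sqrt d+\sqrt{k_0}+b\sqrt d\,\E s_t .
\]
By Lemma~\ref{lem:var}(b) with $r=1$, all but $O(d^p)$ steps have $s_t^2\le2v_p(1)$. Choose $\delta$ small, then $p$ large, and put $\alpha_0=p+1$.

(ii) Let $p=\lfloor\alpha\rfloor$, so that $d^p=o(T)$ and $T=o(d^{p+1})$. The oscillation of $\mu_t$ is at most $2\E[|g|+\Lambda\mid\F_t]$. By Doob's inequality this is $O_{\mathbb P}(\sqrt d)$ uniformly in $t$. Rule \eqref{eq:ucb} and Lemma~\ref{lem:var}(a) therefore give $s_t^2\ge v_p(1)-o_{\mathbb P}(1)$, uniformly over $\max\{d,n_0\}<t\le T$.

Fix $\eta\in(0,1)$. Lemma~\ref{lem:var}(b) is deterministic and uniform in $e$, so we may take $e=g/|g|$, $r=1-\eta^2$ and $\delta=(v_p(1)-v_p(r))/2$. With probability tending to one, all but $o(T)$ queries then satisfy $|\ip g{x_t}|\le\eta|g|$. As $\eta$ is arbitrary, \eqref{eq:split} gives
\[
BR_T/T\ge\E f^*-\E\max f^\circ-o(\sqrt d).
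\]
It remains to bound this difference. Let $x^\circ$ maximise $f^\circ$, and let $u$ be the direction of $\Pi_{x^\circ}g$. For $h\in(0,1)$ put $x=\sqrt{1-h^2}\,x^\circ+hu\in\X$. Given $f^\circ$, the length $|x|$ is fixed and $u$ has mean zero. Since $\chi$ is bounded below on $\X$, we have $\E[\chi(x)\ip gx]\ge c'h\sqrt d$.

As $f^\circ=\E[f\mid f^\circ]$, the suprema of its gradient norm and Hessian norm have expectation $O(\sqrt d)$. Taylor's theorem then gives $\E f^\circ(x)\ge\E\max f^\circ-Ch^2\sqrt d$. A small fixed $h$ yields $\E f^*-\E\max f^\circ\ge2c\sqrt d$, with $c>0$ independent of $\alpha$.
\end{proof}

Part (ii) applies to the continuous-domain schedules of \cite{srinivas} and \cite{takeno23}. Their extra logarithm keeps almost every query nearly orthogonal to the linear trend of the objective.

\subsection{Selection of the Trade-off Parameter}
Table~\ref{tab} collects the consequences for fixed $\sigma$ and $\ell\ge\ell_0$. A regret of order $T\sqrt d$ is the same order as that of random search.

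\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Schedule & Order of $BR_T$ & Horizon\\
\midrule
$\E\beta_t=O(\log t)$ \cite{berk} & $T\sqrt d$ & $T\lesssim d^2/\log d$\\
$\beta_t=\beta\in[1,d]$ & $d\sqrt{dT/\beta}$ & $d^2/\beta\le T\le e^{c_0d}$\\
$\beta_t=d$ & $d\sqrt T$ & $d\le T\le e^{c_0d}$\\
$\beta_t\asymp d\log t$ \cite{srinivas,takeno23} & $T\sqrt d$ & $T=\lfloor d^\alpha\rfloor$, non-integer $\alpha>1$\\
\midrule
Best possible policy & $d\sqrt T$ & $d\le T\le e^{c_0d}$\\
\bottomrule
\end{tabular}
\caption{Bayesian regret in high dimension. Each entry is both an upper and a lower bound.}\label{tab}
\end{table}

\subsection{Conclusion}
The concern of Berk et al.\ about over-exploration is justified: the classical schedule can turn square-root regret into linear regret. A parameter that ignores the dimension errs in the other direction. For long lengthscales we have found the exact order of the regret for every $\beta\in[1,d]$, and shown that GP-UCB with $\beta=d$ is optimal among all policies up to a constant.

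The exact order is proved on a ball, after an initial design, for $T\le e^{c_0d}$ and $\ell\ge\ell_0$. We have not optimised $\ell_0$. For shorter lengthscales, Theorems~\ref{thm:small} and~\ref{thm:large} still single out the scale $\beta\asymp d$, but they do not give the exact regret. Hardness results for related Gaussian landscapes \cite{huang} suggest that some lengthscale restriction is necessary for the rate $d\sqrt T$.

\end{document}
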